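\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,algorithm,algpseudocode,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{Convergence Without Finite Length:\\
Negative Curvature Methods for Analytic Nonlinear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Curvilinear search methods combine the steepest descent direction with an eigenvector for the most negative eigenvalue $\lambda$ of the Hessian. Their cluster points are known to satisfy the second-order necessary conditions. We prove that every bounded sequence generated by the equality-constrained method of Goldfarb, Mu, Wright and Zhou converges to a single such point when the data are real analytic. The solutions need not be isolated or nondegenerate. The usual way to prove such a theorem is to show that the iterates have finite length. Here that is false, for a polynomial in three variables and an open set of starting points. The length $|\lambda|$ that the method gives to the eigenvector is also critical: with length $|\lambda|^\beta$, convergence holds for all analytic problems if and only if $\beta\ge1$. Our proof rests on an inequality for analytic functions that bounds the \emph{squared} displacement of a sequence and yields finite quadratic variation. It also applies to inequality constraints, to active-set methods with no constraint qualification at the limit, and to projections onto nonconvex sets taken in an arbitrary order.
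\end{abstract}

\section{Introduction}

We study whether methods that use negative curvature to solve a nonlinear program converge to a point. Such methods were introduced for unconstrained problems in \cite{McC77,MS79,Gol80}, and their iteration complexity is studied in \cite{RW18,CR19}. Goldfarb, Mu, Wright and Zhou \cite{GMWZ} extended them to equality constraints. They proved that the generalized gradient $\G_k$ and the negative part $\lambda_k$ of the smallest eigenvalue of the generalized Hessian both tend to zero, so that every cluster point is second-order critical. This leaves open whether the iterates converge when solutions are not isolated. That case is common. In the low-rank formulations of semidefinite programs that motivate \cite{GMWZ}, every rotation of a solution is again a solution.

For first-order methods the corresponding question has a well-known answer. Gradient descent can fail to converge on a $C^\infty$ function. On an analytic function, however, the {\L}ojasiewicz inequality shows that every bounded sequence satisfying
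\begin{equation}\label{eq:strong}
f(x_k)-f(x_{k+1})\ge c\,\|\nabla f(x_k)\|\,\|x_{k+1}-x_k\|,
\end{equation}
and stopping when $f$ stops decreasing, has finite length \cite{AMA05}. Variants of this argument cover nonsmooth and constrained problems \cite{ABS13,SU15} and cubic regularization \cite{ZWL18}. The {\L}ojasiewicz inequality also gives convergence of a line search method whose curvature directions arise inside a MINRES solve \cite{ZLOM26}. The argument does not cover eigenvector steps. A step of \cite{GMWZ} has length about $\|\G_k\|+|\lambda_k|$, and its guaranteed decrease is about $\|\G_k\|^2+|\lambda_k|^3$. This falls short of \eqref{eq:strong} throughout the range $\lambda_k^2\ll\|\G_k\|\ll|\lambda_k|$.

We show that this obstacle is real and that the method converges nevertheless.
\begin{itemize}
\item On every analytic problem, bounded iterates of the method of \cite{GMWZ} converge to one second-order critical point, at least at a polynomial rate (Theorem~\ref{thm:main}). The method is not modified.
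\item The iterates can have infinite length (Theorem~\ref{thm:examples}(a)). So no argument that concludes with finite length can prove this result.
\item If the eigenvector is given length $|\lambda_k|^\beta$, convergence persists for $\beta\ge1$ and fails for every $0<\beta<1$ (Theorem~\ref{thm:examples}(b)). Both examples are polynomial and hold on open sets of starting points.
\end{itemize}
What distinguishes $\beta=1$ is that the direction $\pm\lambda_kv_k$ is the image of a unit vector under the Hessian. We prove that such a step adds only $O(\|\G_k\|+\lambda_k^2)$ to a bound on the \emph{square} of the distance travelled. This follows from an inequality for arbitrary analytic functions (Theorem~\ref{thm:key}), which is our main tool. It gives a convergence criterion that is not tied to one algorithm, and that needs no constraint qualification at the limit (Theorem~\ref{thm:general}).

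The ingredients have the following sources. We use the Lipschitz stratifications of Mostowski \cite{Mos85} and Parusi\'nski \cite{Par94}. Lai and Song \cite{LS25} have used such stratifications to bound the diameter of subgradient sequences. Inequalities that bound a squared displacement by a sum of squared steps are known for projections onto linear subspaces; see Kirchheim, Kopeck\'a and M\"uller \cite{KKM09}. Corollary~\ref{cor:proj} is a nonlinear counterpart. Our estimate of a line integral by successive refinement follows Young \cite{You36}.

\paragraph{Organization.} Section~\ref{sec:prelim} collects notation and the known results that we use. Section~\ref{sec:eq} states the key inequality, proves convergence for equality-constrained problems, gives the two examples, and then treats general constraints. The key inequality is proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

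We consider the problem
\begin{equation}\label{eq:problem}
\text{minimize}\quad f(x)\qquad\text{subject to}\quad c_i(x)=0,\quad i=1,\dots,m,
\end{equation}
where $f$ and the $c_i$ are real analytic on $\R^n$. We allow $m=0$. The feasible set is $\Omega$, and $\Pi_\Omega(y)$ is any point of $\Omega$ nearest to $y$. Norms are Euclidean. The letter $C$ denotes constants that may change from line to line but never depend on the iteration index.

\begin{definition}[Generalized gradient and Hessian \cite{GMWZ}]
We say that LICQ holds at $x$ if $\nabla c_1(x),\dots,\nabla c_m(x)$ are linearly independent. At such a point let $P_x$ be the orthogonal projector onto the orthogonal complement of these vectors, and define the multipliers $\mu_i(x)$, the vector $\G(x)$ and the matrix $\Hs(x)$ by
\[
\G(x)=P_x\nabla f(x)=\nabla f(x)-\sum_i\mu_i(x)\nabla c_i(x),\qquad
\Hs(x)=P_x\Big(\nabla^2f(x)-\sum_i\mu_i(x)\nabla^2c_i(x)\Big)P_x .
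\]
A point $x\in\Omega$ is \emph{second-order critical} if $\G(x)=0$ and $\Hs(x)\succeq0$.
\end{definition}

Suppose that LICQ holds throughout $\Omega$. For $x$ in a bounded subset of $\Omega$ and bounded $\xi=P_x\xi$,
\begin{align}
\|\Pi_\Omega(x+\xi)-x-\xi\|&\le C\|\xi\|^2,\label{eq:retr}\\
\big|f(\Pi_\Omega(x+\xi))-f(x)-\G(x)^\top\xi-\tfrac12\xi^\top\Hs(x)\xi\big|&\le C\|\xi\|^3.\label{eq:taylor}
\end{align}
These are local forms of \cite[Proposition 1 and Lemma 1]{GMWZ}. For small $\xi$ they express the fact that the projection is a second-order retraction \cite{AM12}. For the remaining $\xi$ they follow from $\|\Pi_\Omega(x+\xi)-x\|\le2\|\xi\|$.

\begin{theorem}[{\L}ojasiewicz inequality]\label{thm:loj}
Let $B$ be bounded and let $f^\star\in\R$. There are $\theta\in[\frac12,1)$ and $C,\varepsilon_0>0$ such that
$|f(x)-f^\star|^\theta\le C\|\G(x)\|$
whenever $x\in\Omega\cap B$ satisfies LICQ and $|f(x)-f^\star|\le\varepsilon_0$.
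\end{theorem}

This is \cite[Theorem 3.1]{BDL07} for the sum of $f$ and the indicator function of $\Omega$, made uniform by compactness of $\Omega\cap\overline B\cap\{f=f^\star\}$. The slope of that sum equals $\|\G(x)\|$ wherever LICQ holds. LICQ is not needed elsewhere.

We also need two facts about compact subanalytic sets. This class contains all compact semialgebraic sets and the graphs of analytic functions over closed balls.

\begin{definition}[Stratification]
A stratification of a compact subanalytic set $X\subset\R^N$ is a chain of closed subanalytic sets $X^0\subset\dots\subset X^N=X$ such that $X^0$ is finite and each $X^j\setminus X^{j-1}$ is empty or a smooth $j$-dimensional submanifold. The \emph{strata} are the connected components of $X^0$ and of these manifolds. A vector field on a subset of $X$ is \emph{tangent} if its value at each point is tangent to the stratum through that point.
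\end{definition}

\begin{theorem}[Lipschitz stratification \cite{Par94}; see also \cite{NV16}]\label{thm:strat}
Let $X$ be compact and subanalytic, and let finitely many compact subanalytic subsets of $X$ be given. There are a stratification of $X$, in which each given subset is a union of strata, and a constant $\Lambda\ge1$ with the following property. Let $W$ be compact with $X^{j-1}\subset W\subset X^j$. Then every $L$-Lipschitz tangent field on $W$ whose norm is at most $K$ on the lowest nonempty $X^i$ extends to a $\Lambda(K+L)$-Lipschitz tangent field on $X$.
\end{theorem}

\begin{theorem}[Uniform finiteness; see \cite{vdDM96}]\label{thm:finite}
For every compact subanalytic $Y\subset\R^N$ there is an $M$ such that $Y\cap E$ has at most $M$ connected components for every affine subspace $E\subseteq\R^N$.
\end{theorem}

\section{Convergence for the Equality-Constrained Problem}\label{sec:eq}

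\subsection{A displacement inequality and the generalized Hessian}

Our key result concerns sequences that move along gradients of finitely many analytic functions. A step $a\nabla h(x)$ is charged the amount $|a\,h(x)|$ plus its squared length. Near the zero set of $h$, this can be far less than its length.

\begin{theorem}[Displacement inequality]\label{thm:key}
Let $h_1,\dots,h_p$ be real analytic on $\R^n$ and let $B$ be bounded. There is a constant $C$ with the following property. If $x_0,\dots,x_K\in B$ and
\[
s_k:=x_{k+1}-x_k=\sum_{i=1}^pa_{ki}\nabla h_i(x_k)+e_k
\]
for some scalars $a_{ki}$ and vectors $e_k$, then
\begin{equation}\label{eq:key}
\|x_K-x_0\|^2\le C\sum_{k<K}\Big(\sum_{i=1}^p|a_{ki}h_i(x_k)|+\|e_k\|+\|s_k\|^2\Big).
\end{equation}
\end{theorem}
\begin{proof}
The proof is in Section~\ref{sec:appendix}.
\end{proof}

The constant does not depend on $K$. The coefficients may have either sign, no function has to decrease, and the zero sets may be singular or tangent to one another. The next lemma shows that the theorem applies to steps in the range of the generalized Hessian.

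\begin{lemma}\label{lem:hess}
There are real analytic functions $h_1,\dots,h_p$ on $\R^n$ such that, for every $x\in\Omega$ satisfying LICQ and every $u\in\R^n$, one can write
\[
\Hs(x)u=\sum_ia_i\nabla h_i(x)\qquad\text{with}\qquad\sum_i|a_ih_i(x)|\le2\|u\|\,\|\G(x)\|.
\]
\end{lemma}
\begin{proof}
Let $D$ be the Gram determinant of $\nabla c_1,\dots,\nabla c_m$, with $D=1$ if $m=0$. Let $\G^l$ be the $l$-th component of $\G$. By Cramer's rule, $h_l=D\,\G^l$ extends to an analytic function on $\R^n$. We use the family $h_1,\dots,h_n,D,c_1,\dots,c_m$.

Fix $x$ and put $\bar u=P_xu$. Differentiate $\G=\nabla f-\sum_i\mu_i\nabla c_i$ and use $\bar u^\top\nabla c_i(x)=0$. At $x$ this gives
\[
\Big(\nabla^2f-\sum_i\mu_i\nabla^2c_i\Big)\bar u
=\sum_l\bar u_l\nabla\G^l
=\sum_l\frac{\bar u_l}{D}\nabla h_l-\frac{\bar u^\top\G}{D}\nabla D .
\]
The terms on the right contribute $\sum_l|\bar u_l\G^l|+|\bar u^\top\G|\le2\|u\|\|\G\|$ to the sum in the lemma. The left side differs from $\Hs(x)u$ by a combination of the $\nabla c_i(x)$. That combination contributes nothing, because $c_i(x)=0$.
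\end{proof}

\subsection{Convergence of the negative curvature method}

Algorithm~\ref{alg} has one parameter more than the method of \cite{GMWZ}, namely the exponent $\beta$. For $\beta=1$ it is Algorithm~1 of that paper, with $\operatorname{sign}(0)$ read as either $1$ or $-1$.

\begin{algorithm}[h]
\caption{Negative curvature method with scaling exponent $\beta$}\label{alg}
\begin{algorithmic}[1]
\Require $x_0\in\Omega$; \ $\sigma,\rho\in(0,1)$; \ $\alpha,\beta,\epsilon,\bar t>0$
\For{$k=0,1,\dots$}
\State $\G_k\gets\G(x_k)$, \ $\lambda_k\gets0$, \ $d_k\gets0$
\If{$\|\G_k\|<\epsilon$ and $\Hs(x_k)\not\succeq0$}
\State $\lambda_k\gets$ the smallest eigenvalue of $\Hs(x_k)$
\State $d_k\gets|\lambda_k|^\beta v_k$, where $v_k$ is a unit eigenvector for $\lambda_k$ with $v_k^\top\G_k\le0$
\EndIf
\State define $x(t)=\Pi_\Omega(x_k-t\G_k+t^\alpha d_k)$
\State $t_k\gets$ the first $t\in\{\bar t,\rho\bar t,\rho^2\bar t,\dots\}$ with
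$f(x_k)-f(x(t))\ge\sigma\big(t\|\G_k\|^2+\frac12t^{2\alpha}|\lambda_k|^{1+2\beta}\big)$
\State $x_{k+1}\gets x(t_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let LICQ hold on $\Omega$ and let $\beta\ge1$. Every bounded sequence generated by Algorithm~\ref{alg} converges to a second-order critical point $x^\star$, and
\begin{equation}\label{eq:qv}
\sup_{k_0<k_1<\cdots}\ \sum_i\|x_{k_{i+1}}-x_{k_i}\|^2<\infty .
\end{equation}
Let $\theta$ be the exponent of Theorem~\ref{thm:loj} for $B=\{x_k\}$ and $f^\star=f(x^\star)$. Then
\begin{equation}\label{eq:rate}
\|x_k-x^\star\|=
\begin{cases}
O(e^{-ck})\text{ for some }c>0,&\theta=\frac12,\\[2pt]
O\big(k^{-(1-\theta)/(4\theta-2)}\big),&\theta>\frac12.
\end{cases}
\end{equation}
\end{theorem}

\begin{remark}
Spheres, products of spheres and sets of matrices with orthonormal columns are compact and are defined by polynomial equations satisfying LICQ. So for the tensor decomposition and max-cut problems of \cite[Section 2]{GMWZ}, the method converges from every starting point and for all parameter values.
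\end{remark}

We first prove a criterion that does not refer to any algorithm. For a sequence along which $f$ does not increase, write
\[
s_k=x_{k+1}-x_k,\qquad\delta_k=\sqrt{f(x_k)-f(x_{k+1})}.
\]

\begin{lemma}\label{lem:criterion}
Let $\{x_k\}\subset\Omega$ be bounded, let LICQ hold at each $x_k$, and let $f(x_k)$ be nonincreasing. Suppose that there is a constant $b$ such that, for all $k\ge1$,
\begin{gather}
\|\G(x_k)\|\le b(\delta_{k-1}+\delta_k),\label{eq:c1}\\
s_k=\Hs(x_k)u_k+e_k\quad\text{with}\quad\|u_k\|\le b,\quad\|e_k\|+\|s_k\|^2\le b\,\delta_k.\label{eq:c2}
\end{gather}
Then $x_k$ converges to a point $x^\star$, and \eqref{eq:qv} and \eqref{eq:rate} hold.
\end{lemma}
\begin{proof}
Let $f^\star=\lim f(x_k)$ and $r_k=f(x_k)-f^\star$. Choose $k_*\ge1$ with $r_{k_*}\le\min\{1,\varepsilon_0\}$. Theorem~\ref{thm:loj} and \eqref{eq:c1} give
\[
r_i^{2\theta}\le C(\delta_{i-1}^2+\delta_i^2)\qquad(i\ge k_*).
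\]
For $0<\tau\le1$, the indices $i\ge k_*$ with $\tau/2<r_i\le\tau$ form a block of consecutive integers. Let $n_\tau$ be its size. The sum of $\delta_i^2$ over the block is at most $\tau$. Summing the last display over all indices of the block but the first gives $(n_\tau-1)(\tau/2)^{2\theta}\le C\tau$. Hence
\begin{equation}\label{eq:count}
n_\tau\le C\tau^{1-2\theta}.
\end{equation}
By the Cauchy--Schwarz inequality, the sum of $\delta_i$ over the block is at most $\sqrt{n_\tau\tau}\le C\tau^{1-\theta}$. Add these bounds for $\tau=r_k,r_k/2,\dots$, and note that $\delta_i=0$ if $r_i=0$. We obtain
\[
\sum_{i\ge k}\delta_i\le Cr_k^{1-\theta}\qquad(k\ge k_*).
\]
Now apply Theorem~\ref{thm:key} to the functions of Lemma~\ref{lem:hess}. For $1\le k<K$,
\[
\|x_K-x_k\|^2\le C\sum_{i=k}^{K-1}\big(\|\G(x_i)\|+\|e_i\|+\|s_i\|^2\big)\le C\sum_{i=k}^{K-1}(\delta_{i-1}+\delta_i).
\]
So the sequence is Cauchy. The right side is additive over consecutive ranges of indices, which gives \eqref{eq:qv}. Letting $K\to\infty$ gives $\|x_k-x^\star\|^2\le Cr_{k-1}^{1-\theta}$ for $k>k_*$.

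By \eqref{eq:count}, the number of indices with $r_i>\tau$ is $O(\log(2/\tau))$ if $\theta=\frac12$ and $O(\tau^{1-2\theta})$ otherwise. Thus $r_k$ decays geometrically in the first case, and $r_k=O(k^{-1/(2\theta-1)})$ in the second. This proves \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first bound the step sizes from below, as in \cite{GMWZ}. The quantities $\G_k$, $\Hs(x_k)$ and $\lambda_k$ are bounded. For $0<t\le\bar t$, the vector $\xi=-t\G_k+t^\alpha d_k$ is tangent to $\Omega$ and bounded. Since $\Hs(x_k)d_k=\lambda_kd_k$,
\[
\G_k^\top\xi+\tfrac12\xi^\top\Hs(x_k)\xi
=-t\|\G_k\|^2+\tfrac12t^2\G_k^\top\Hs(x_k)\G_k+t^\alpha(1-t\lambda_k)\G_k^\top d_k-\tfrac12t^{2\alpha}|\lambda_k|^{1+2\beta}.
\]
The third term on the right is nonpositive. Using \eqref{eq:taylor} and $3\beta\ge1+2\beta$, we get
\begin{equation}\label{eq:decrease}
f(x_k)-f(x(t))\ge(1-Ct)\,t\|\G_k\|^2+(1-Ct^\alpha)\,\tfrac12t^{2\alpha}|\lambda_k|^{1+2\beta}.
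\end{equation}
So the line search terminates and $\inf_kt_k>0$. Its acceptance test then gives
\begin{equation}\label{eq:delta}
\|\G_k\|+|\lambda_k|^{\beta+1/2}\le C\delta_k,
\end{equation}
which implies \eqref{eq:c1}.

Put $u_k=t_k^\alpha d_k/\lambda_k$ if $\lambda_k<0$, and $u_k=0$ otherwise. Then $\Hs(x_k)u_k=t_k^\alpha d_k$. In the first case $\|u_k\|=t_k^\alpha|\lambda_k|^{\beta-1}$, which is bounded because $\beta\ge1$. For $t=t_k$, \eqref{eq:delta} gives $\|\xi\|^2\le C(\|\G_k\|^2+|\lambda_k|^{2\beta})\le C\delta_k$. Therefore $\|s_k\|^2\le C\delta_k$, and by \eqref{eq:retr},
\[
\|s_k-\Hs(x_k)u_k\|\le\bar t\,\|\G_k\|+C\|\xi\|^2\le C\delta_k .
\]
This is \eqref{eq:c2}, so Lemma~\ref{lem:criterion} applies.

Finally, \eqref{eq:delta} shows that $\G_k\to0$ and $\lambda_k\to0$. Once $\|\G_k\|<\epsilon$ we have $\Hs(x_k)\succeq\lambda_kI$. By continuity, $x^\star$ is second-order critical.
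\end{proof}

\subsection{Examples of infinite length and of nonconvergence}

The next result shows that \eqref{eq:qv} cannot be strengthened to finite length, and that the restriction on $\beta$ cannot be relaxed.

\begin{theorem}\label{thm:examples}
Let $m=0$ and fix any $\sigma,\rho,\alpha,\epsilon,\bar t$.
\begin{description}
\item[(a)] For $\beta=1$ there are a coercive polynomial on $\R^3$ and a nonempty open set of starting points from which the iterates converge but $\sum_k\|x_{k+1}-x_k\|=\infty$.
\item[(b)] For each $\beta\in(0,1)$ there are a nonnegative polynomial on $\R^4$ and a nonempty open set of starting points from which the iterates are bounded and their cluster points form a circle. At every iterate $\lambda_k$ is simple and $v_k^\top\G_k<0$, so no tie-breaking is involved.
\end{description}
\end{theorem}

In both proofs we write $t=\bar t$ and mark the next iterate by a superscript $+$.

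\begin{proof}[Proof of part (a)]
Let
\[
f(p,q,y)=\frac{p^6}6+\frac{q^8}8+\frac{y^2}2\,(56p^4-87q^6)+y^{10}.
\]
It is coercive because $\frac{87}2y^2q^6\le q^8/16+Cy^8$. For small $\gamma>0$ and large $\tau$, let $U_\tau$ be the open set given by
\[
p,q>0,\qquad\Big|\frac1{4p^4}-\tau\Big|<\gamma\tau,\qquad\Big|\frac1{6q^6}-\tau\Big|<\gamma\tau,\qquad|y|<\frac{t^\alpha}\tau .
\]
We show that one iteration maps $U_\tau$ into $U_{\tau+t}$. Here $o(1)$ refers to $\tau\to\infty$, uniformly on $U_\tau$, and $\approx$ means equality up to a factor $1+O(\gamma)+o(1)$.

On $U_\tau$ we have
\[
\partial_pf=(1+o(1))p^5,\qquad\partial_qf=(1+o(1))q^7,\qquad\partial_yf\approx-\frac y{2\tau},
\]
and $\tau\nabla^2f=\operatorname{diag}(\frac54,\frac76,-\frac12)+O(\gamma)+o(1)$. So $\|\nabla f\|<\epsilon$, and the smallest eigenvalue $\lambda\approx-1/(2\tau)$ is simple. Since $\partial_{pq}f=0$, it has the eigenvector $v=(v_p,v_q,1)$ with
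\[
v_p=-\frac{224\,yp^3}{\partial_{pp}f-\lambda}\approx-32\,\frac yp,\qquad
v_q=\frac{522\,yq^5}{\partial_{qq}f-\lambda}\approx52.2\,\frac yq .
\]
Thus $\|v\|=1+o(1)$ and
\[
v^\top\nabla f\approx\frac y\tau\,(-8+8.7-0.5)=\frac y{5\tau}.
\]
The sign rule therefore selects the direction that points \emph{towards} the plane $y=0$. If $y=0$, either sign may be used below.

The second and third derivatives of $f$ vanish at the origin. So the constant in \eqref{eq:decrease} is $o(1)$, and the first trial step $t$ is accepted. The eigenvector step changes $p$ by $O(\tau^{-2}/p)=o(p^5)$ and $q$ by $O(\tau^{-2}/q)=o(q^7)$. Hence
\[
\frac1{4(p^+)^4}=\frac1{4p^4}+t+o(1),\qquad\frac1{6(q^+)^6}=\frac1{6q^6}+t+o(1).
\]
For small $\gamma$ and large $\tau$ we also have
\[
y^+=\big(1+O(1/\tau)\big)y-\operatorname{sign}(y)\,\kappa\,\frac{t^\alpha}\tau\quad\text{with }0.4\le\kappa\le0.6 .
\]
It follows that $|y^+|\le0.7\,t^\alpha/\tau<t^\alpha/(\tau+t)$ and $|y^+-y|\ge0.3\,t^\alpha/\tau$. So the new point lies in $U_{\tau+t}$.

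If $x_0\in U_\tau$, then $x_k\in U_{\tau+kt}$ for all $k$. Thus $x_k\to0$, while $\|x_{k+1}-x_k\|\ge0.3\,t^\alpha/(\tau+kt)$ is not summable.
\end{proof}

\begin{proof}[Proof of part (b)]
Choose an even $N$ with $(N-1)\min\{\beta,1-\beta\}\ge1$. Let $J$ be the rotation of $\R^2$ by $\pi/2$, let $a=1/(4t)$, and for $z,w\in\R^2$ let
\[
f(z,w)=(1-\|z\|^2)^N+Q(z,w),\qquad Q(z,w)=\frac a2\,(z^\top w)^2+a\,\big((Jz)^\top w\big)^2 .
\]
The first term has negative curvature along circles. The second term will keep the direction of rotation fixed. Put
\[
r=\|z\|,\quad s=1-r^2,\quad\ell=2Ns^{N-1},\quad e_1=z/r,\quad e_2=Je_1,
\]
and write $w=w_1e_1+w_2e_2$. Pairs of numbers below are coordinates in this frame. Let $U$ be the open set given by
\[
0<s<s_0,\qquad0<w_1<\ell^5,\qquad\ell<-w_2/w_1<1 .
\]
We show that $U$ is invariant if $s_0$ is small. Here $o(1)$ refers to $s\to0$, uniformly on $U$.

\emph{The direction.} On $U$ we have $\nabla f=(-\ell z,0)+O(\ell^5)$. At $(z,0)$ the Hessian has the eigenvalues
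\[
-\ell,\qquad-\ell+2(N-1)r^2\ell/s,\qquad ar^2,\qquad2ar^2,
\]
and the first has the eigenvector $(e_2,0)$. At $(z,w)$ the Hessian differs from this one by $O(\ell^5)$. So its smallest eigenvalue $\lambda=-\ell+O(\ell^5)$ is simple, and has an eigenvector $v=(e_2+\chi e_1,\,v_w)$ with $\chi=O(\ell^4)$.

Direct differentiation gives $\nabla_wQ=ar^2(w_1,2w_2)$ and $e_2^\top\nabla_zQ=-arw_1w_2$. The $w$-rows of the eigenvalue equation read
\[
\big(ar^2\operatorname{diag}(1,2)-\lambda I\big)v_w=ar\,(w_2,w_1)-\frac{2\chi}r\nabla_wQ .
\]
Since $|w_2|>\ell w_1$, they give $v_w=\big((1+o(1))w_2,\ (\frac12+o(1))w_1\big)$. Hence $v_w^\top\nabla_wQ=(2+o(1))aw_1w_2$. The row of $(e_1,0)$ reads
\[
(1+o(1))\,\frac{2(N-1)\ell}s\,\chi=aw_1w_2-\frac2r\,v_w^\top\nabla_wQ,
\]
so $\ell\chi=O(s|w_1w_2|)$. Therefore
\[
v^\top\nabla f=-arw_1w_2+O(\ell|\chi|)+v_w^\top\nabla_wQ=(1+o(1))\,aw_1w_2<0 .
\]
The first trial step is thus $-t\nabla f+\omega v$, where $\omega=(1+o(1))t^\alpha\ell^\beta$.

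\emph{The step.} We have $z^+=(1+t\ell)z+\omega e_2+O(\ell^4)$. So $z$ turns by the angle $\phi=(1+o(1))\omega$, and
\begin{equation}\label{eq:sdrop}
s-s^+=(1+o(1))(2t\ell+\omega^2)\le C\omega s .
\end{equation}
The last inequality uses $\ell^\beta+\ell^{1-\beta}\le Cs$, which holds by the choice of $N$. In particular $s^+/s$ and $\ell^+/\ell$ are $1+o(1)$. In the old frame,
\[
w^+=\Big(\big(\tfrac34+o(1)\big)w_1,\ \big(\tfrac12+o(1)\big)w_2+\big(\tfrac12+o(1)\big)\omega w_1\Big).
\]
Turning the frame by $\phi$ gives
\[
w_1^+=\big(\tfrac34+o(1)\big)w_1,\qquad
-\frac{w_2^+}{w_1^+}=\big(\tfrac23+o(1)\big)\Big(-\frac{w_2}{w_1}\Big)+\big(\tfrac13+o(1)\big)\omega .
\]
Since $\omega\to0$ and $\omega/\ell\to\infty$, the trial point lies in $U$.

At both points $Q=O(\ell^{10})$. So by \eqref{eq:sdrop}, $f$ decreases by $(1+o(1))(t\ell^2+\frac12\ell\omega^2)$. The line search requires only $\sigma+o(1)$ times this amount, and it accepts the trial point.

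\emph{The cluster points.} Along the iterates $w\to0$, and $s$ decreases to $0$ by \eqref{eq:sdrop}. The product of the ratios $s^+/s$ is therefore $0$, so the sum of the terms $(s-s^+)/s$ is infinite. By \eqref{eq:sdrop}, the angles $\phi$ have an infinite sum too. They are positive and tend to $0$. So the cluster points are exactly the points $(z,0)$ with $\|z\|=1$.
\end{proof}

\subsection{Discussion: general constraints and other methods}

Now let some of the analytic constraints be inequalities $c_i(x)\le0$. The approach suggested in \cite{GMWZ} replaces each of them by $c_i(x)+y_i^2=0$.

\begin{corollary}\label{cor:slack}
Suppose that the gradients of the active constraints are linearly independent at every feasible point. Apply Algorithm~\ref{alg} with $\beta\ge1$ to the squared slack formulation. If $\{x_k\}$ is bounded, then it converges to a KKT point at which the Hessian of the Lagrangian is positive semidefinite on the null space of the active gradients.
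\end{corollary}
\begin{proof}
The new constraints satisfy LICQ and the slacks are bounded. By Theorem~\ref{thm:main}, the iterates converge to a second-order critical point $(x^\star,y^\star)$. The rest is the standard translation; see \cite{DW23}. Write the Lagrangian as $f+\sum_i\nu_ic_i$. Stationarity in $y$ gives $\nu_iy_i^\star=0$. For an active inequality, the $y_i$-axis is tangent and has curvature $2\nu_i$, so $\nu_i\ge0$. A vector orthogonal to the active gradients lifts to a tangent vector by moving only inactive slacks. Their multipliers vanish, so the lift has the same curvature.
\end{proof}

The criterion of Lemma~\ref{lem:criterion} also applies directly, without slack variables. A \emph{working set} at $x$ is any set of constraints that vanish at $x$ and have linearly independent gradients there.

\begin{theorem}\label{thm:general}
Let $\{x_k\}\subset\R^n$ be bounded and let $f(x_k)$ be nonincreasing. Form $\G(x_k)$ and $\Hs(x_k)$ from an arbitrary working set at $x_k$. If \eqref{eq:c1} and \eqref{eq:c2} hold, then $x_k$ converges, \eqref{eq:qv} holds, and \eqref{eq:rate} holds for some $\theta\in[\frac12,1)$.
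\end{theorem}
\begin{proof}
There are finitely many subsets of the constraints. Apply Theorem~\ref{thm:loj} to each of them, and take the largest $\theta$ and $C$ and the smallest $\varepsilon_0\le1$. Take the union of the corresponding families from Lemma~\ref{lem:hess}. The proof of Lemma~\ref{lem:criterion} then applies unchanged.
\end{proof}

The working set may change infinitely often, and nothing is assumed about the constraints at the limit. As an example, consider a method on a polytope that alternates curvature steps and projected gradient steps, in the spirit of \cite{SNAP}. Compute $d_k$ with $\beta=1$ from a maximal working set. Choose $t_k\in[0,\bar t]$ so that $y_k=x_k+t_kd_k$ is feasible and $f(x_k)-f(y_k)\ge\frac\sigma2t_k^2|\lambda_k|^3$. Let $x_{k+1}$ be the projection of $y_k-\nabla f(y_k)/L$ onto the polytope, where $L$ is a Lipschitz constant of $\nabla f$ on it. The usual estimates for a projected gradient step give $\|x_{k+1}-y_k\|\le C\delta_k$ and $\|\G(x_{k+1})\|\le2L\|x_{k+1}-y_k\|$. Also $\|t_kd_k\|^2\le C\delta_k$. So Theorem~\ref{thm:general} applies, and the iterates converge however degenerate the polytope is.

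The same tool applies when there is no objective function at all.

\begin{corollary}\label{cor:proj}
Let $Y_1,\dots,Y_p\subset\R^n$ be nonempty, compact and subanalytic. Let $x_0\in\bigcup_iY_i$, and let $x_{k+1}$ be a point of $Y_{i_k}$ nearest to $x_k$, where the indices $i_k$ are arbitrary. Then
\[
\|x_K-x_0\|^2\le C\sum_{k<K}\|x_{k+1}-x_k\|^2,
\]
where $C$ depends only on the sets. In particular, the sequence converges if its steps are square summable.
\end{corollary}

The proof is in Section~\ref{sub:derive}. Two limitations of our results should be noted. The constant in \eqref{eq:key} is not explicit. Also, Corollary~\ref{cor:slack} gives the second-order condition on the whole critical cone only under strict complementarity, so it does not remove the additional critical points that slack variables can create.

\section{Appendix}\label{sec:appendix}

\subsection{An inequality for paths in a stratified ball}

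Let $X\subset\R^N$ be a closed ball, stratified as in Theorem~\ref{thm:strat}. We always include a single point among the given subsets, so that $X^0\ne\emptyset$. Let $\W$ be the set of $1$-Lipschitz tangent fields on $X$. These fields vanish on $X^0$. For $z\in X$ define the seminorm
\[
|v|_z=\sup_{w\in\W}|w(z)^\top v|.
\]
It satisfies
\begin{equation}\label{eq:semi}
|v|_z\le\diam(X)\,\|v\|,\qquad|v|_{z'}\le|v|_z+\|z'-z\|\,\|v\|.
\end{equation}
In this section $d_j(z)$ denotes the distance from $z$ to $X^j$, and $T_q$ the tangent space at $q$ of the stratum through $q$. We use the extension property in the following form:
\begin{equation}\label{eq:ext}
\begin{gathered}
\text{if $j\ge1$, $q\in X^j\setminus X^{j-1}$ and $e\in T_q$ is a unit vector,}\\
\text{then $w(q)=d_{j-1}(q)\,e/\Lambda$ for some $w\in\W$.}
\end{gathered}
\end{equation}
Indeed, the field equal to $0$ on $X^{j-1}$ and to $d_{j-1}(q)e$ at $q$ is tangent and $1$-Lipschitz. Extend it by Theorem~\ref{thm:strat} and divide by $\Lambda$.

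\begin{proposition}\label{prop:path}
There is a constant $C$ such that every polygonal path $z:[0,1]\to X$ satisfies
\[
\|z(1)-z(0)\|^2\le C\int_0^1|\dot z(t)|_{z(t)}\,dt .
\]
\end{proposition}

The difficulty is that the seminorm almost vanishes in directions normal to a nearby stratum. Many small loops in those directions might add up to a long motion along the stratum. We bound their effect by the sum of their squared sizes, and control that sum by induction on the dimension of the strata.

\begin{proof}
Let $M\ge1$ be a bound from Theorem~\ref{thm:finite} that is valid for all the $X^j$, and set $\eta=1/(500M\Lambda)$. For an interval $I$ let $E(I)=\int_I|\dot z|_z\,dt$, and let $E=E([0,1])$. We may assume that $r_0=\diam z([0,1])>0$. Put $r_l=2^{-l}r_0$.

\emph{Step 1: a tree of intervals.} We construct nested partitions of $[0,1]$ into closed intervals. An interval $I$ of level $l$ has \emph{scale} $r_I=r_l$ and satisfies
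\begin{equation}\label{eq:fat}
r_I\le\diam z(I)\le2r_I .
\end{equation}
Level $0$ consists of $[0,1]$. To divide an interval of level $l$, traverse it and cut each time the image of the current piece reaches diameter $r_{l+1}$. Join any leftover to the last complete piece. We write $J\prec I$ if $J$ is a strict descendant of $I$. Level $l$ has at most $\operatorname{length}(z)/r_l$ intervals, so $\sum_Ir_I^2<\infty$.

Let $a_I$ be the left endpoint of $I$. We claim that for $w\in\W$ and $[s,t]\subset I$,
\begin{equation}\label{eq:young}
\big|w(z(a_I))^\top(z(t)-z(s))\big|\le E(I)+8\sum_{J\prec I}r_J^2 .
\end{equation}
At the level of $I$ and at each deeper level, form the sum $\sum_Jw(z(a_J))^\top\int_{J\cap[s,t]}\dot z$ over the intervals $J\subset I$ of that level. The first sum is the expression on the left. The sums converge to $\int_s^tw(z)^\top\dot z$, whose absolute value is at most $E(I)$. In passing from one level to the next, each child $J$ changes the sum by at most $(4r_J)(2r_J)$, by \eqref{eq:fat} for $J$ and its parent. This proves \eqref{eq:young}.

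\emph{Step 2: two kinds of intervals.} Call $I$
\begin{itemize}
\item \emph{$j$-far}, for $0\le j\le N$, if $d_j(z(t))>\eta r_I$ for some $t\in I$;
\item \emph{$j$-flat}, for $1\le j\le N$, if it is not $j$-far and $d_{j-1}(z(t))\ge r_I/\eta$ for all $t\in I$.
\end{itemize}
Let $U_j$ and $S_j$ be the sums of $r_I^2$ over all $j$-far and all $j$-flat intervals, respectively. Since $X^N=X$, we have $U_N=0$.

Every interval is $0$-far. Otherwise the connected set $z(I)$ would be covered by $M$ balls of radius $\eta r_I$, and its diameter would be at most $2M\eta r_I<r_I$. In particular $r_0^2\le U_0$.

Fix an integer $\nu$ with $2^\nu\ge3/\eta^2$. Suppose that $I$ is $(j-1)$-far, with $d_{j-1}(z(t))>\eta r_I$. Let $J$ be a descendant of $I$ that contains $t$ and lies $\nu$ levels below it. On $J$ we have $d_{j-1}\ge3r_J/\eta-2r_J\ge r_J/\eta$. So $J$ is $j$-flat or $j$-far. Since $J$ determines $I$,
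\begin{equation}\label{eq:rec}
U_{j-1}\le4^\nu(S_j+U_j).
\end{equation}

\emph{Step 3: on a flat interval the path moves along the stratum.} Let $I$ be $j$-flat and write $r=r_I$. Let $q$ be a point of $X^j$ nearest to $z(a_I)$, and put $R_I=d_{j-1}(q)$. Then $R_I\ge r/\eta-\eta r\ge r/(2\eta)$. So the ball of radius $10r$ about $q$ misses $X^{j-1}$, and in this ball $X^j$ is a $j$-dimensional manifold. We claim that there are $s<t$ in $I$ and a unit vector $e\in T_q$ with
\begin{equation}\label{eq:along}
e^\top(z(t)-z(s))\ge r/2 .
\end{equation}

Let $q'\in X^j$ lie in this ball. For a unit vector $e\in T_q$, take $w$ from \eqref{eq:ext}. The vector $\Lambda w(q')/R_I$ lies in $T_{q'}$ and is within $10\Lambda r/R_I\le20\Lamb\eta$ of $e$. The two tangent spaces have the same dimension. Hence $T_{q'}$ is the graph of a linear map $T_q\to T_q^\perp$ of norm at most $\kappa=40\Lambda\eta<1$. In particular, orthogonal projection from $X^j$ to $q+T_q$ is a local diffeomorphism in the ball.

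Every point of $z(I)$ is within $\eta r$ of some $q'\in X^j$ with $\|q'-q\|\le3r$. Take the segment from the projection of $q'$ to $q$, and lift it to a curve in $X^j$ that starts at $q'$. The lift has length at most $3\sqrt2\,r$, so it stays within $8r$ of $q$. Since $X^j$ is closed, it can be continued over the whole segment. Its $T_q^\perp$-component changes by at most $3\kappa r$.

The lift ends at a point of $X^j\cap(q+T_q^\perp)$ which is isolated in that set, by transversality. There are at most $M$ such points. So the projection of $z(I)$ onto $T_q^\perp$ is covered by $M$ balls of radius $(\eta+3\kappa)r\le121\Lambda\eta r$. This projection is connected, so its diameter is at most $242M\Lambda\eta r<r/2$. Since $\diam z(I)\ge r$, claim \eqref{eq:along} follows.

\emph{Step 4: summing over the flat intervals.} For $I$ and $e$ as in \eqref{eq:along}, take $w\in\W$ with $w(q)=R_Ie/\Lambda$. Since $\|z(a_I)-q\|\le\eta r$,
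\[
w(z(a_I))^\top(z(t)-z(s))\ge\frac{R_Ir}{2\Lambda}-2\eta r^2\ge\frac{R_Ir}{4\Lambda}.
\]
Combining this with \eqref{eq:young} gives
\begin{equation}\label{eq:one}
r_I^2\le4\Lambda\,\frac{r_I}{R_I}\Big(E(I)+8\sum_{J\prec I}r_J^2\Big).
\end{equation}

Consider any family of $j$-flat intervals that lie on distinct levels and contain a common time $t$. Put $d=d_{j-1}(z(t))$. Each member satisfies $d\le R_I+3r_I\le2R_I$ and $r_I\le\eta d$. Their scales are distinct terms of a geometric sequence with ratio $\frac12$. So over this family,
\begin{equation}\label{eq:chain}
\sum_I\frac{r_I}{R_I}\le\frac2d\sum_Ir_I\le4\eta .
\end{equation}

Now sum \eqref{eq:one} over all $j$-flat $I$ and exchange the order of summation. Almost every $t$ lies in exactly one interval of each level, so \eqref{eq:chain} gives $\sum_I(r_I/R_I)E(I)\le4\eta E$. Applied to the $j$-flat ancestors of a fixed $J$, \eqref{eq:chain} shows that $r_J^2$ receives total weight at most $4\eta$. Every descendant $J$ of a $j$-flat interval satisfies $d_{j-1}\ge r_J/\eta$, and is therefore $j$-flat or $j$-far. Hence
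\[
S_j\le16\Lambda\eta\,\big(E+8(S_j+U_j)\big)\le\tfrac12(E+S_j+U_j).
\]
All these sums are finite, so $S_j\le E+U_j$. By \eqref{eq:rec},
\[
U_{j-1}\le4^\nu(E+2U_j)\qquad(1\le j\le N).
\]
Starting from $U_N=0$, we obtain $r_0^2\le U_0\le CE$, where $C$ depends only on $N$, $M$ and $\Lambda$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:key} and Corollary~\ref{cor:proj}}\label{sub:derive}

Apply Proposition~\ref{prop:path} to the polygon with vertices $z_0,\dots,z_K\in X$. By \eqref{eq:semi},
\begin{equation}\label{eq:polygon}
\|z_K-z_0\|^2\le C\sum_{k<K}\big(|z_{k+1}-z_k|_{z_k}+\|z_{k+1}-z_k\|^2\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
We may assume that $B$ is a closed ball. Let $X\subset\R^{n+1}$ be a closed ball containing $B\times\{0\}$ and the graphs of the $h_i$ over $B$. Stratify $X$ so that each of these sets is a union of strata.

Fix $w\in\W$, $x\in B$ and $i$. Put $z=(x,0)$, $\hat z=(x,h_i(x))$ and $\zeta=(\nabla h_i(x),-1)$. The vector $w(\hat z)$ is tangent to the graph of $h_i$, so $\zeta^\top w(\hat z)=0$. The vector $w(z)$ is tangent to $\R^n\times\{0\}$, so its last coordinate is zero. Therefore
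\[
\big|(\nabla h_i(x),0)^\top w(z)\big|=\big|\zeta^\top(w(z)-w(\hat z))\big|\le\|\zeta\|\,|h_i(x)|\le C|h_i(x)| .
\]
With $z_k=(x_k,0)$, this and \eqref{eq:semi} give
\[
|z_{k+1}-z_k|_{z_k}\le C\Big(\sum_i|a_{ki}h_i(x_k)|+\|e_k\|\Big).
\]
Substituting into \eqref{eq:polygon} proves \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:proj}]
Stratify a closed ball containing the $Y_i$ so that each $Y_i$ is a union of strata. The stratum through $x_{k+1}$ lies in $Y_{i_k}$, and $x_{k+1}$ minimizes the distance to $x_k$ on it. So $s_k=x_{k+1}-x_k$ is orthogonal to this stratum, and $|s_k|_{x_{k+1}}=0$. By \eqref{eq:semi}, $|s_k|_{x_k}\le\|s_k\|^2$, and \eqref{eq:polygon} gives the inequality. If the steps are square summable, applying the inequality to tails shows that the sequence is Cauchy.
\end{proof}

\begin{thebibliography}{99}

\bibitem{McC77} G.~P. McCormick. A modification of Armijo's step-size rule for negative curvature. \emph{Math. Program.}, 13, 1977.

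\bibitem{MS79} J.~J. Mor\'e and D.~C. Sorensen. On the use of directions of negative curvature in a modified Newton method. \emph{Math. Program.}, 16, 1979.

\bibitem{Gol80} D.~Goldfarb. Curvilinear path steplength algorithms for minimization which use directions of negative curvature. \emph{Math. Program.}, 18, 1980.

\bibitem{RW18} C.~W. Royer and S.~J. Wright. Complexity analysis of second-order line-search algorithms for smooth nonconvex optimization. \emph{SIAM J. Optim.}, 28, 2018.

\bibitem{CR19} F.~E. Curtis and D.~P. Robinson. Exploiting negative curvature in deterministic and stochastic optimization. \emph{Math. Program.}, 176, 2019.

\bibitem{GMWZ} D.~Goldfarb, C.~Mu, J.~Wright, and C.~Zhou. Using negative curvature in solving nonlinear programs. \emph{Comput. Optim. Appl.}, 68, 2017. Numbering refers to the arXiv version of June 2017.

\bibitem{AMA05} P.-A. Absil, R.~Mahony, and B.~Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16, 2005.

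\bibitem{ABS13} H.~Attouch, J.~Bolte, and B.~F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods. \emph{Math. Program.}, 137, 2013.

\bibitem{SU15} R.~Schneider and A.~Uschmajew. Convergence results for projected line-search methods on varieties of low-rank matrices via {\L}ojasiewicz inequality. \emph{SIAM J. Optim.}, 25, 2015.

\bibitem{ZWL18} Y.~Zhou, Z.~Wang, and Y.~Liang. Convergence of cubic regularization for nonconvex optimization under KL property. In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem{ZLOM26} H.~Zeng, Y.~Liu, W.~Ouyang, and A.~Milzarek. A MINRES-based linesearch algorithm for nonconvex optimization with non-positive curvature detection. arXiv:2601.01575, 2026.

\bibitem{Mos85} T.~Mostowski. Lipschitz equisingularity. \emph{Dissertationes Math.}, 243, 1985.

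\bibitem{Par94} A.~Parusi\'nski. Lipschitz stratification of subanalytic sets. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 27, 1994.

\bibitem{LS25} L.~Lai and M.~Song. On the diameter of subgradient sequences in o-minimal structures. Preprint, 2025.

\bibitem{KKM09} B.~Kirchheim, E.~Kopeck\'a, and S.~M\"uller. Do projections stay close together? \emph{J. Math. Anal. Appl.}, 350, 2009.

\bibitem{You36} L.~C. Young. An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Math.}, 67, 1936.

\bibitem{AM12} P.-A. Absil and J.~Malick. Projection-like retractions on matrix manifolds. \emph{SIAM J. Optim.}, 22, 2012.

\bibitem{BDL07} J.~Bolte, A.~Daniilidis, and A.~Lewis. The {\L}ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. \emph{SIAM J. Optim.}, 17, 2007.

\bibitem{NV16} N.~Nguyen and G.~Valette. Lipschitz stratifications in o-minimal structures. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 49, 2016.

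\bibitem{vdDM96} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84, 1996.

\bibitem{DW23} L.~Ding and S.~J. Wright. On squared-variable formulations. arXiv:2310.01784, 2023.

\bibitem{SNAP} S.~Lu, M.~Razaviyayn, B.~Yang, K.~Huang, and M.~Hong. SNAP: Finding approximate second-order stationary solutions efficiently for non-convex linearly constrained problems. arXiv:1907.04450, 2019.

\end{thebibliography}
\end{document}
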